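\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\CL}{C_{\mathrm{PLSI}}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
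\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Time-Inhomogeneous Preconditioning of Langevin Dynamics:\\
Equilibrium in Log-Sobolev Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics with a time- and position-dependent preconditioner $B(t,x)$
converge exponentially under a log-Sobolev inequality. The known bound also
holds for the time average of $B$, so it does not say what time dependence
contributes. We answer this question in every dimension $d\ge2$, with no
convexity assumption on the target. We characterize the laws that can be
approached from a given initial law under a pointwise bound on
$\int B(t,x)\,\dd t$. We also compute the least total amount of diffusion needed.
It equals the optimal transport cost between the subgraphs of the two relative
densities, for the cost ``squared distance divided by drop in height''.
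As a consequence, the log-Sobolev inequality is equivalent to equilibration in
bounded time. Let $T_*$ be the least time in which schedules with time average
at most $B_0$ bring any given initial density arbitrarily close to the target.
Then $\CL\le T_*\le5\,\CL$, where $\CL$ is the log-Sobolev constant for $B_0$.
There is no further dependence on the accuracy, the initial law or the
dimension. The lower bound is attained by Gaussian targets, and is
asymptotically attained whenever $\CL$ is much larger than the Poincar\'e
constant. Static preconditioners, in contrast, need time of order
$\log(1/\eps)$ to reach accuracy $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\pi$ be a probability measure on $\R^d$ with density $p\propto e^{-\Psi}$.
For any field $B(t,x)$ of symmetric positive definite matrices, $\pi$ is
invariant for the stochastic differential equation
\begin{equation}\label{eq:sde}
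\dd X_t=[-B(t,X_t)\nabla\Psi(X_t)+\dv B(t,X_t)]\,\dd t
+\sqrt2\,B^{1/2}(t,X_t)\,\dd W_t .
\end{equation}
Falk, Nagler, Habring and Pock~\cite{FNHP} proposed to exploit the dependence on
$t$ by passing gradually from a global to a local preconditioner, and observed a
benefit in experiments. For the law $\mu_t$ of $X_t$ they proved
\begin{equation}\label{eq:known}
\KL(\mu_T|\pi)\le\exp\Big(-\int_0^T\frac{4}{\CL(t)}\,\dd t\Big)\KL(\mu_0|\pi),
\end{equation}
where $\CL(t)$ is the log-Sobolev constant of $\pi$ for the preconditioner
$B(t,\cdot)$.

The estimate~\eqref{eq:known} cannot detect an advantage of time dependence.
Indeed, $1/\CL$ is an infimum of linear functions of the preconditioner, so the
static choice $T^{-1}\int_0^TB(t,\cdot)\,\dd t$ obeys the same bound at time $T$.
This raises a basic question. \emph{Once the time average of the preconditioner
is fixed, what can be gained by distributing it over time?}

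In this article we give an exact answer. Think of $u_t=\dd\mu_t/\dd\pi$ as a
temperature, of $p$ as a heat capacity and of $pB$ as a conductivity. To carry one
unit of heat along a wire from a point $x$ at temperature $s$ to a point $y$ at
temperature $s'<s$, the conductivity, integrated over space and time, must be at
least
\begin{equation}\label{eq:wire}
\frac{|x-y|^2}{s-s'} .
\end{equation}
We prove that the cost of steering~\eqref{eq:sde} from one law to another is the
value of the optimal transport problem with cost~\eqref{eq:wire}. We then estimate
this value when the terminal law is $\pi$. It turns out that the constant which
gives the \emph{rate} in~\eqref{eq:known} also gives the \emph{total time} needed
by an optimal schedule.

\paragraph{Contributions}
Our results are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for one law to be reachable
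from another under the constraint $\int_0^TB(t,x)\,\dd t\preceq A(x)$
(Theorem~\ref{thm:reach}), and a formula for the least value of
$\int_0^T\!\int\tr B\,\dd\pi\,\dd t$ (Theorem~\ref{thm:price}).
\item We show that $\pi$ is reachable from every initial density in a common finite
time if and only if it satisfies a log-Sobolev inequality. The optimal time lies
between $\CL$ and $\CL+\CP(7+\log(\CL/\CP))$, where $\CP$ is the Poincar\'e
constant (Theorem~\ref{thm:lsi}).
\item We prove a speed limit showing that time dependence gains little at low
accuracy, and we show that Gaussian targets attain it
(Propositions~\ref{prop:speed} and~\ref{prop:gauss}).
\end{itemize}
These are statements about the continuous-time dynamics. The schedules we
construct depend on the initial law and on the accuracy, and we make no claim
about the cost of simulating them.

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} states
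the results and Section~\ref{sec:examples} treats examples. All proofs are in
Appendix~\ref{app}.

\section{Related work}\label{sec:related}
Position-dependent preconditioners are widely used in sampling, notably
since~\cite{GC}; see~\cite{FNHP,LPV} for recent accounts.

\paragraph{Optimal static preconditioning}
Leli\`evre et al.~\cite{LPRSS} and Cui, Tong and Zahm~\cite{CTZ} maximize the
spectral gap over static preconditioners of a given size. The normalization
in~\cite{CTZ} is $\int\tr B\,\dd\pi$, and under a regularity assumption the
optimum is a Stein kernel. Theorem~\ref{thm:price} uses the same normalization
for the time-dependent, finite-horizon problem.

\paragraph{Time-inhomogeneous dynamics}
A time-dependent drift can produce the target at a fixed time if $\pi$ need not be
invariant~\cite{TR}. Strong measure-preserving drifts also accelerate
convergence~\cite{FLLX,Rowan}. In~\eqref{eq:sde} the generator is reversible at
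every instant, and its total size is bounded. Miller~\cite{Miller} constructed a
self-adjoint parabolic equation with a particular solution that vanishes in finite
time. That example does not address general data or the least amount of diffusion.
When the potential is controlled and the mobility is fixed, the least dissipation
is given by the usual quadratic transport cost~\cite{AMM}. Here the two roles are
exchanged, and a different transport problem appears. Its dual is a
Hamilton--Jacobi inequality in which the value of the density plays the part of
time. A different link between log-Sobolev inequalities and Hamilton--Jacobi
equations is given in~\cite{BGL01}.

\paragraph{Iterated averaging and heat exchangers}
Two bodies can almost exchange their temperatures through a sequence of partial
equalizations. This countercurrent principle, and the resulting approximation of
permutations by averaging operations, are known~\cite{KF,COK,FR}. We use them in
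Lemma~\ref{lem:stir}. Costs inversely proportional to a temperature difference are
classical in the design of heat exchanger networks~\cite{Colberg,LA}. Our
construction reuses an auxiliary state many times, so that it need not be prepared.
We borrow this device from quantum query algorithms~\cite{BJY}. To our knowledge,
the transport formula for controlled diffusions and its relation to the
log-Sobolev constant are new.

\section{Theoretical results}\label{sec:theory}

\subsection{Notation and preliminaries}\label{sec:notation}
We write $\pi(f)=\int f\,\dd\pi$, and $\|\cdot\|_r$ for the norm of $L^r(\pi)$.
Unless stated otherwise, laws $\mu_0,\mu_1$ have densities $\rho_0,\rho_1$ with
respect to $\pi$. Let $\Mc$ be the set of continuous symmetric matrix fields $A$ on
$\R^d$ with $\beta\id\preceq A\preceq\beta^{-1}\id$ for some $\beta>0$. For a matrix
field $B$, put
\[
L_Bf=p^{-1}\dv(pB\nabla f),\qquad
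\Ec_B(f,h)=\pi(\nabla f^\top B\nabla h),\qquad \Ec_B(f)=\Ec_B(f,f).
\]

A \emph{schedule} is a bounded measurable symmetric matrix field $B$ on
$[0,T]\times\R^d$ with $B\succeq\beta\id$ for some $\beta>0$. It is \emph{regular}
if, for some $\beta>0$, the field $B-\beta\id$ is smooth and has compact support.
Its \emph{exposure} is
\[
\overline B(x)=\int_0^TB(t,x)\,\dd t .
\]
For $u_0\in L^2(\pi)$, the equation $\partial_tu=L_{B(t,\cdot)}u$ has a unique
variational solution in $C([0,T];L^2(\pi))\cap L^2(0,T;H^1(\pi))$
\cite[Chapter~3]{LM}. We write $u_T=U_Bu_0$. The operator $U_B$ preserves
positivity, constants and $\pi$-integrals, so it extends to a contraction of
$L^1(\pi)$. For a regular schedule, and under Assumption~\ref{ass} below, the
coefficients of~\eqref{eq:sde} are globally Lipschitz. Then $\mu_t=u_t\pi$, by
uniqueness for the Fokker--Planck equation~\cite[Chapter~9]{BKRS}.

Replacing $B(t,x)$ by $cB(ct,x)$ on $[0,T/c]$ changes neither $U_B$ nor
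$\overline B$. The length of the time interval can therefore be chosen freely. On
$[0,T]$, the constraint $\overline B\preceq TB_0$ says that the time average of $B$
is at most $B_0$.

\subsection{Main results}
We work under one standing assumption.

\begin{ass}\label{ass}
The dimension satisfies $d\ge2$. The potential $\Psi$ is $C^2$, its gradient is
Lipschitz, and $e^{-\Psi}$ is integrable.
\end{ass}

\begin{definition}[Reachability]
Let $A\in\Mc$. The law $\mu_1$ is \emph{reachable from $\mu_0$ within $A$} if for
every $\eps>0$ there is a schedule with $\overline B\preceq A$ and
$\|U_B\rho_0-\rho_1\|_1\le\eps$.
\end{definition}

\begin{rmk}\label{rmk:ui}\leavevmode
\begin{enumerate}
\item Regular schedules satisfy the hypotheses on the preconditioner
in~\cite{FNHP} whenever $B=\id$ does.
\item Let $\Theta\ge0$ be continuous and convex with $\pi(\Theta(\rho_0))<\infty$.
By Jensen's inequality,
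$\pi((\Theta(U_B\rho_0)-c)_+)\le\pi((\Theta(\rho_0)-c)_+)$ for all $c$. Hence
$\Theta(U_B\rho_0)$ is uniformly integrable over all schedules. If $\pi$ is
reachable, then $\KL(\mu_T|\pi)$ can therefore be made arbitrarily small, provided
that it is finite initially. The same holds for $\chi^2(\mu_T|\pi)=\|u_T-1\|_2^2$.
\end{enumerate}
\end{rmk}

As in slice sampling~\cite{Neal}, we lift a law $\mu=\rho\pi$ to the probability
measure
\[
\sigma_\mu(\dd x,\dd s)=\1_{\{0<s<\rho(x)\}}\,\pi(\dd x)\,\dd s
\quad\text{on }\R^d\times\R .
\]

\begin{definition}[Descent cost]
For $g\in\Mc$, let $d_g$ be the Riemannian distance with metric tensor $g$. For
$z=(x,s)$ and $z'=(y,s')$, put
\[
c_g(z,z')=\frac{d_g(x,y)^2}{s-s'}\quad\text{if }s>s',
\]
$c_g(z,z)=0$, and $c_g(z,z')=+\infty$ otherwise. The \emph{descent cost} is
\[
\Cc_g(\mu_0,\mu_1)=\inf\Big\{\int c_g\,\dd\Gamma:\
\Gamma\text{ is a coupling of }\sigma_{\mu_0}\text{ and }\sigma_{\mu_1}\Big\}.
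\]
\end{definition}

Our first result describes everything that time dependence can achieve.

\begin{theorem}[Reachable laws]\label{thm:reach}
For $A\in\Mc$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu_1$ is reachable from $\mu_0$ within $A$.
\item[(ii)] $\mu_1$ is reachable from $\mu_0$ within $A$ by regular schedules.
\item[(iii)] $\Cc_g(\mu_0,\mu_1)\le\pi(\tr(gA))$ for every $g\in\Mc$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:reach}.\end{proof}

If only the total exposure is charged, a single transport problem gives the answer.

\begin{theorem}[Least total exposure]\label{thm:price}
With values in $[0,\infty]$,
\[
\lim_{\eps\downarrow0}\ \inf\big\{\pi(\tr\overline B):\
\|U_B\rho_0-\rho_1\|_1\le\eps\big\}=\Cc_\id(\mu_0,\mu_1).
\]
The infimum may be taken over all schedules or over regular ones.
\end{theorem}
\begin{proof}See Section~\ref{pf:reach}.\end{proof}

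We now take $\mu_1=\pi$. Fix $B_0\in\Mc$, and let $\CL,\CP\in(0,\infty]$ be the
least constants such that, for all $f\in H^1(\pi)$,
\[
\Ent_\pi(f^2):=\pi\Big(f^2\log\frac{f^2}{\pi(f^2)}\Big)\le\CL\,\Ec_{B_0}(f),
\qquad \Var_\pi(f)\le\CP\,\Ec_{B_0}(f).
\]
The first is the preconditioned log-Sobolev inequality of~\cite{FNHP}. One always
has $\CP\le\CL/2$ \cite[Proposition~5.1.3]{BGL}. Define the \emph{equilibration
time}
\[
T_*=\inf\{T>0:\ \pi\text{ is reachable from every }\mu_0\ll\pi
\text{ within }TB_0\}.
\]
By Theorem~\ref{thm:reach},
$T_*=\sup_{\mu_0,g}\Cc_g(\mu_0,\pi)/\pi(\tr(gB_0))$, and the infimum is attained
when it is finite.

\begin{theorem}[Equilibrium in log-Sobolev time]\label{thm:lsi}
The time $T_*$ is finite if and only if $\CL$ is finite. In that case
\[
\CL\ \le\ T_*\ \le\ \CL+\CP\Big(7+\log\frac{\CL}{\CP}\Big)\ \le\ 5\,\CL .
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:lsi}.\end{proof}

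\begin{rmk}\leavevmode
\begin{enumerate}
\item Suppose that a continuous schedule $B$ makes the integral
in~\eqref{eq:known} at least $20$. Then the log-Sobolev constant of
$\overline B$ is at most $1/5$. So a schedule with no greater exposure replaces
the factor $e^{-20}$ by any positive number.
\item For $T>T_*$ the initial law may be singular, since an arbitrarily short run
of ordinary Langevin dynamics produces a density.
\item If the goal is to estimate one bounded observable $f$, the schedule need not
depend on the initial law. Write $f=\pi(f)+c(\rho-1)$ with a bounded density
$\rho$, take a schedule $B$ that equilibrates $\rho$, and reverse it in time. The
reversed process satisfies $\E[f(X_T)|X_0=\cdot\,]=U_Bf$, which is as close to
$\pi(f)$ in $L^2(\pi)$ as desired.
\end{enumerate}
\end{rmk}

The last result of this section shows that no static preconditioner can do the
same. It also limits what time dependence can do at short times.

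\begin{proposition}[Speed limits]\label{prop:speed}
Let $\rho_0\in H^1(\pi)$ be nonconstant and put
$\lambda=\Ec_{B_0}(\rho_0)/\Var_\pi(\rho_0)$. Every schedule with
$\overline B\preceq TB_0$ satisfies
\[
\|U_B\rho_0-1\|_2\ge\frac{2-\lambda T}{2+\lambda T}\,\|\rho_0-1\|_2 .
\]
If $B$ does not depend on time, then
$\|U_B\rho_0-1\|_2\ge e^{-\lambda T}\|\rho_0-1\|_2$.
\end{proposition}
\begin{proof}See Section~\ref{pf:speed}.\end{proof}

Thus halving the $L^2$ error from every initial law takes time at least
$\frac23\CP$, while the static choice $B=B_0$ takes $(\log2)\CP$. Time dependence
saves less than four percent of that time. At accuracy $\eps\to0$, the factor it
saves is unbounded.

\section{Examples}\label{sec:examples}
We look at two classes of targets, with $B_0=\id$, for which the constant in
Theorem~\ref{thm:lsi} can be made precise.

\subsection{Gaussian and strongly log-concave targets}
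\begin{proposition}\label{prop:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $\nabla^2\Psi\succeq m\id$ with $m>0$, then $T_*\le2/m$. In
particular, $T_*=\CL$ for every Gaussian target.
\item[(b)] Let $\pi=\Nc(0,\id)$, $T>0$ and $\gamma=(2-T)/(2+T)$. If $X_0\sim\mu_0$
and $Z\sim\pi$ are independent, then the law of $\gamma X_0+\sqrt{1-\gamma^2}\,Z$ is
reachable from $\mu_0$ within $T\id$. Moreover,
\[
\sup_{0<\chi^2(\mu_0|\pi)<\infty}\ \inf_{\overline B\preceq T\id}\
\frac{\chi^2(\mu_T|\pi)}{\chi^2(\mu_0|\pi)}=\Big(\frac{2-T}{2+T}\Big)_+^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:gauss}.\end{proof}

The corresponding value for static preconditioners is $e^{-2T}$.

\begin{rmk}
Theorem~\ref{thm:reach} fails for $d=1$. Paths of a scalar diffusion do not cross,
so $U_B$ preserves increasing functions. However, the proof of part~(b) verifies
condition~(iii) for $\pi=\Nc(0,1)$, $\mu_0=\Nc(1,1)$, $\mu_1=\Nc(-\frac13,1)$ and
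$A=4$. Here $\rho_0$ increases and $\rho_1$ strictly decreases.
\end{rmk}

\subsection{Multimodal targets}
Theorem~\ref{thm:lsi} gives $T_*/\CL\to1$ along any family of targets with
$\CL/\CP\to\infty$. An example is the low-temperature limit of a double-well
potential whose wells have different depths, under the hypotheses of~\cite{MS}.

A two-point computation illustrates why. Let $\pi$ have atoms of weights $a$ and
$1-a$ at distance one, and let $\mu_0$ be concentrated on the first. The heat to be
moved has mass $1-a$. Matching the levels $s\in(1,1/a)$ at the first atom
monotonically with the levels $s'\in(0,1)$ at the second costs
\[
\int_0^1\frac{(1-a)\,\dd s'}{1+s'(1-2a)/a}
=a(1-a)\,\frac{\log(1-a)-\log a}{1-2a}.
\]
This is the logarithmic mean formula for a countercurrent heat exchanger. It is also
the optimal log-Sobolev constant of the two-point space~\cite[Theorem~A.2]{DSC}.

\section{Conclusion}
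For $d\ge2$, optimal time-inhomogeneous preconditioning under a constraint on the
time average is an optimal transport problem between subgraphs. Its solution
characterizes the log-Sobolev inequality as equilibration in bounded time, and
identifies the optimal time with the log-Sobolev constant up to a factor of five.

\subsection{Limitations and future research}
The exposure of our schedules is bounded uniformly in the accuracy. We have no such
bound on their instantaneous size or on their derivatives, so the results do not
bound the number of steps of a discretization. We do not know whether
Theorem~\ref{thm:lsi} persists under the stronger constraint
$B(t,x)\preceq B_0(x)$, or with one schedule for all initial laws. We have not tried
to optimize the factor five.

\begin{thebibliography}{99}\small
\bibitem{AMM} E.~Aurell, C.~Mej\'ia-Monasterio and P.~Muratore-Ginanneschi. Optimal
protocols and optimal transport in stochastic thermodynamics. \emph{Phys. Rev.
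Lett.} 106, 2011.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.
\bibitem{BJY} A.~Belovs, S.~Jeffery and D.~Yolcu. Taming quantum time complexity.
\emph{Quantum} 8, 2024.
\bibitem{BGL01} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of
Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.
\bibitem{BKRS} V.~Bogachev, N.~Krylov, M.~R\"ockner and S.~Shaposhnikov.
\emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.
\bibitem{Caf} L.~Caffarelli. Monotonicity properties of optimal transportation and
the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{Colberg} R.~D.~Colberg. \emph{Area, Cost and Resilience Targets for Heat
Exchanger Networks}. PhD thesis, Caltech, 1989.
\bibitem{CTZ} T.~Cui, X.~Tong and O.~Zahm. Optimal Riemannian metric for Poincar\'e
inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.
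\bibitem{COK} J.~Czartowski, A.~de~Oliveira Junior and K.~Korzekwa. Thermal recall:
memory-assisted Markovian thermal processes. \emph{PRX Quantum} 4, 2023.
\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for
finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem{FNHP} A.~Falk, L.~Nagler, A.~Habring and T.~Pock. Time-inhomogeneous
preconditioned Langevin dynamics. arXiv:2605.06091.
\bibitem{FLLX} Y.~Feng, L.~Li, J.-G.~Liu and X.~Xu. Accelerating sampling via
asymptotic relaxation enhancing flows. arXiv:2604.23981.
\bibitem{Fitz} S.~Fitzpatrick. Representing monotone operators by convex functions.
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20, 1988.
\bibitem{FR} T.~Fritz and N.~Rivera. Dynamics from iterated averaging.
arXiv:2508.21416.
\bibitem{GC} M.~Girolami and B.~Calderhead. Riemann manifold Langevin and
Hamiltonian Monte Carlo methods. \emph{J. R. Stat. Soc. B} 73, 2011.
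\bibitem{KF} E.~J.~Kolmes and N.~J.~Fisch. Recovering Gardner restacking with purely
diffusive operations. \emph{Phys. Rev. E} 102, 2020.
\bibitem{LPRSS} T.~Leli\`evre, G.~A.~Pavliotis, G.~Robin, R.~Santet and G.~Stoltz.
Optimizing the diffusion coefficient of overdamped Langevin dynamics.
arXiv:2404.12087.
\bibitem{LA} B.~Linnhoff and S.~Ahmad. Cost optimum heat exchanger networks, 1.
\emph{Comput. Chem. Eng.} 14, 1990.
\bibitem{LM} J.-L.~Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value
Problems and Applications, I}. Springer, 1972.
\bibitem{LPV} G.~Louis, G.~A.~Pavliotis and G.~Vilmart. Reversible Stratonovich
perturbations for accelerating convergence to equilibrium of Langevin dynamics.
arXiv:2610.03191.
\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev
inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42, 2014.
\bibitem{Miller} K.~Miller. Nonunique continuation for uniformly parabolic and
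elliptic equations in self-adjoint divergence form with H\"older continuous
coefficients. \emph{Arch. Ration. Mech. Anal.} 54, 1974.
\bibitem{Neal} R.~M.~Neal. Slice sampling. \emph{Ann. Statist.} 31, 2003.
\bibitem{Rowan} K.~Rowan. Accelerated relaxation enhancing flows cause total
dissipation. arXiv:2401.15001.
\bibitem{TR} B.~Tzen and M.~Raginsky. Theoretical guarantees for sampling and
inference in generative models with latent diffusions. arXiv:1903.01608.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Postponed proofs}\label{app}
Section~\ref{app:dual} derives the dual form of the descent cost and the lower
bounds. Section~\ref{app:construct} constructs schedules and proves
Theorems~\ref{thm:reach} and~\ref{thm:price}. Section~\ref{app:lsi} proves
Theorem~\ref{thm:lsi} and the two propositions. The construction relies on a lemma
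about fine-scale patterns, which is proved in Section~\ref{app:aux}.

Throughout, $\chi_\delta$ is a radial mollifier on $\R^{d+1}$ supported in the ball
of radius $\delta$. For a function $q$ on $\R^{d+1}$ we write
$q_\delta=q*\chi_\delta$. For a function or measure $g$ on $\R^d$, we write
$g_\delta$ for its convolution with $\int\chi_\delta(\cdot,s)\,\dd s$.

\subsection{Duality and lower bounds}\label{app:dual}
For $s>s'$, the cost $c_g(z,z')$ is the infimum of the action
$\int_{s'}^s\dot\omega^\top g(\omega)\dot\omega$ over curves with $\omega(s')=y$ and
$\omega(s)=x$. It is lower semicontinuous and satisfies the triangle inequality.

\begin{definition}[Certificate]
A \emph{certificate} is a pair $(q,g)$, where $g\in\Mc$ and $q$ is a smooth function
on $\R^{d+1}$, bounded together with each derivative, such that
\begin{equation}\label{eq:HJ}
\partial_sq+\xi\cdot\nabla_xq\le\xi^\top g(x)\xi\qquad\text{for all }\xi\in\R^d .
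\end{equation}
\end{definition}

Integrating~\eqref{eq:HJ} along curves gives
\begin{equation}\label{eq:lip}
q(z)-q(z')\le c_g(z,z').
\end{equation}
Substituting $\xi=e/\alpha$ gives
\begin{equation}\label{eq:hom}
\alpha\,e\cdot\nabla_xq+\alpha^2\partial_sq\le e^\top ge
\qquad(e\in\R^d,\ \alpha\in\R).
\end{equation}
We will also use the bound
\begin{equation}\label{eq:cont}
|\sigma_{\mu_0}(q)-\sigma_{\mu_1}(q)|\le\|q\|_\infty\|\rho_0-\rho_1\|_1 .
\end{equation}

\begin{lemma}\label{lem:dual}
If $c<\Cc_g(\mu_0,\mu_1)$, then for all small $\delta$ there is a certificate
$(q,g_\delta)$ with $\sigma_{\mu_0}(q)-\sigma_{\mu_1}(q)>c$. Consequently,
condition~(iii) of Theorem~\ref{thm:reach} is equivalent to
\begin{equation}\label{eq:dualcond}
\sigma_{\mu_0}(q)-\sigma_{\mu_1}(q)\le\pi(\tr(gA))
\quad\text{for every certificate }(q,g).
\end{equation}
\end{lemma}
\begin{proof}
We use Kantorovich duality for nonnegative lower semicontinuous
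costs~\cite[Theorem~5.10(i)]{Villani}. It gives bounded continuous functions $a,b$
with $a(z)-b(z')\le c_g(z,z')$ and $\sigma_{\mu_0}(a)-\sigma_{\mu_1}(b)>c$. Put
\[
q(z)=\inf\{b(z')+c_g(z,z'):\ s'<s\}.
\]
This function is upper semicontinuous and $a\le q\le b$. For the upper bound, take
$z'=(x,s')$ and let $s'\uparrow s$. By the triangle inequality $q$
satisfies~\eqref{eq:lip}. Using straight curves, we obtain
\[
q(x,s)-q(x-t\xi,s-t)\le\int_0^t\xi^\top g(x-r\xi)\xi\,\dd r\qquad(t>0).
\]
Convolve with $\chi_\delta$, divide by $t$ and let $t\downarrow0$. This shows that
$(q_\delta,g_\delta)$ is a certificate. The lifts are absolutely continuous, so
$\sigma_{\mu_i}(q_\delta)\to\sigma_{\mu_i}(q)$. This proves the first claim.

Since $\pi(\tr(g_\delta A))\to\pi(\tr(gA))$, condition~\eqref{eq:dualcond}
implies~(iii). The converse follows from~\eqref{eq:lip}.
\end{proof}

\begin{lemma}\label{lem:lower}
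For every schedule $B$ and every certificate $(q,g)$,
\[
\sigma_{\mu_0}(q)-\sigma_{\mu_T}(q)\le\pi(\tr(g\overline B)).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:cont} we may assume $\rho_0\in L^2(\pi)$. Put
$\phi(x,u)=\int_0^uq(x,s)\,\dd s$, so that
$\sigma_{\mu_t}(q)=\pi(\phi(\cdot,u_t))$. Test the equation with
$q(\cdot,u_t)\in H^1(\pi)$. The chain rule gives
\[
\sigma_{\mu_0}(q)-\sigma_{\mu_T}(q)
=\int_0^T\pi\big(\nabla u_t^\top B\,(\nabla_xq+\partial_sq\,\nabla u_t)\big)\,\dd t .
\]
At each point write $B=\sum_ie_ie_i^\top$, and apply~\eqref{eq:hom} with $e=e_i$ and
$\alpha=e_i\cdot\nabla u_t$. The integrand is at most
$\sum_ie_i^\top ge_i=\tr(gB)$.
\end{proof}

\subsection{Construction of schedules}\label{app:construct}
We first turn condition~(iii) into a finite family of heat flows. We then realize
these flows by a schedule. Let
\[
D(x,s)=p(x)\big(\1_{\{0<s<\rho_0(x)\}}-\1_{\{0<s<\rho_1(x)\}}\big)
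\]
be the Lebesgue density of $\sigma_{\mu_0}-\sigma_{\mu_1}$. The norm
$\|\cdot\|_{L^1}$ refers to Lebesgue measure on $\R^{d+1}$.

\begin{definition}[Plan]
A \emph{plan} is a finite family of pairs $(\xi_k,a_k)$ with
$\xi_k\in\mathbb{Q}^d\setminus\{0\}$ and $0\le a_k\in C_c^\infty(\R^{d+1})$. Its
\emph{balance} $F$ and \emph{load} $\Lambda$ are
\[
F=\sum_kF_k,\quad F_k=-(\partial_s+\xi_k\cdot\nabla_x)a_k,\qquad
\Lambda(x)=\frac1{p(x)}\sum_k\xi_k\xi_k^\top\int a_k(x,s)\,\dd s .
\]
\end{definition}

\begin{lemma}\label{lem:plan}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Under condition~(iii), there is a plan with $\|F-D\|_{L^1}<\eps$ and
$\Lambda\prec A$ everywhere.
\item[(b)] If $\Cc_\id(\mu_0,\mu_1)<\infty$, there is a plan with
$\|F-D\|_{L^1}<\eps$ and $\pi(\tr\Lambda)<\Cc_\id(\mu_0,\mu_1)+\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $R$ so that both lifts give mass at least $1-\eps/16$ to
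$\Omega=\{|x|\le R,\ 0\le s\le R\}$. Choose $\kappa>0$ with
$\kappa\,\pi(\tr A)\le\eps/4$, and then $R'>R$ with $\kappa(R'-R)^2/R\ge2$. Let $K$ be
the closed ball of radius $R'+1$ about the origin.

We work in $L^1(\R^{d+1})\times C(K;\R^{d\times d}_{\mathrm{sym}})$. The pairs
$(F,p\Lambda)$ of plans supported in $K\times\R$ form a convex cone. Suppose that it
misses the open convex set
\[
\mathcal O=\{(F,H):\ \|F-D\|_{L^1}<\eps,\ H\prec pA\text{ on }K\}.
\]
The Hahn--Banach theorem gives $q\in L^\infty$ and a symmetric matrix-valued measure
$G$ on $K$ such that $\int qF-\int\tr(H\,\dd G)$ is nonpositive on the cone and
positive on $\mathcal O$. Since $H$ can be decreased arbitrarily within $\mathcal O$,
we have $G\succeq0$. Taking the infimum over $\mathcal O$ gives
\begin{equation}\label{eq:sep}
\int qD\ge\eps\|q\|_\infty+\int\tr(pA\,\dd G).
\end{equation}
If $q=0$, this forces $G=0$, which is impossible. So we may normalize
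$\|q\|_\infty=1$.

Let $\delta<1$ and $z=(x,s)$ with $|x|\le R'$. Testing with the plan
$(\xi,\chi_\delta(\cdot-z))$ gives
\[
\partial_sq_\delta(z)+\xi\cdot\nabla_xq_\delta(z)\le\xi^\top G_\delta(x)\xi .
\]
By continuity this holds for all $\xi\in\R^d$. Put $g=G_\delta+\kappa\id\in\Mc$. We
claim that $q_\delta(z)-q_\delta(z')\le c_g(z,z')$ for $z,z'\in\Omega$. For curves that
stay in the ball of radius $R'$, integrate the last display. Every other curve has
action at least $\kappa(R'-R)^2/R\ge2$, while $|q_\delta|\le1$. This proves the claim.

Any coupling of the lifts gives mass at most $\eps/8$ to the complement of
$\Omega\times\Omega$. Hence, by~(iii),
\[
\int q_\delta D\le\Cc_g(\mu_0,\mu_1)+\frac\eps4
\le\int\tr(pA\,G_\delta)\,\dd x+\frac\eps2 .
\]
Since $pA$ is continuous, letting $\delta\to0$ contradicts~\eqref{eq:sep}.

(b) Write $\Cc=\Cc_\id(\mu_0,\mu_1)$. If no such plan exists, separate the cone of all
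pairs $(F,\pi(\tr\Lambda))$ from $\{\|F-D\|_{L^1}<\eps\}\times(-\infty,\Cc+\eps)$. We
obtain $q\in L^\infty$ and a number $G\ge0$, not both zero, with
\[
\int qD\ge\eps\|q\|_\infty+G(\Cc+\eps),\qquad
\partial_sq_\delta+\xi\cdot\nabla_xq_\delta\le G|\xi|^2\ \text{ on }\R^{d+1}.
\]
The second inequality gives $q_\delta(z)-q_\delta(z')\le Gc_\id(z,z')$ wherever
$c_\id$ is finite. Hence $\int qD\le G\Cc$, which contradicts the first.
\end{proof}

\paragraph{Programs}
It is convenient to allow degenerate coefficients. A \emph{pulse} is a bounded
measurable field $B\succeq0$ on $\R^d$ with compact support. For $\beta>0$, put
$S_B^\beta=\exp(L_{B+\beta\id})$. A \emph{program} is a finite sequence of pulses
$B_1,\dots,B_k$. Its \emph{cost} is the field $\sum_jB_j$, and its \emph{error from $f$
to $f'$} is
\[
\limsup_{\beta\downarrow0}\|S^\beta_{B_k}\cdots S^\beta_{B_1}f-f'\|_1 .
\]
Each $S_B^\beta$ is a contraction of $L^1(\pi)$, so errors are subadditive when
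programs are concatenated.

\paragraph{Layers}
Several functions can be stored side by side on thin stripes. A \emph{layered state} is
a tuple $\bv=(v_1,\dots,v_n)$ of bounded measurable functions, with norm
$\|\bv\|=n^{-1}\sum_i\|v_i\|_1$. For $\nu\in\Z^d\setminus\{0\}$ and $\eta>0$, put
\[
E_i^{\nu,\eta}=\Big\{x:\ \frac{\nu\cdot x}{\eta}\in\Z+\Big(\frac{i-1}n,\frac in\Big)\Big\},
\qquad[\bv]_{\nu,\eta}=\sum_{i=1}^nv_i\1_{E_i^{\nu,\eta}} .
\]
Each $E_i^{\nu,\eta}$ is $\eta\Z^d$-periodic and fills a fraction $1/n$ of each lattice
cube. Hence $\|[\bv]_{\nu,\eta}\|_1\to\|\bv\|$ as $\eta\to0$.

We say that \emph{$\bv$ leads to $\bw$ with cost $H$ and error $e$} if the following
holds. For all $\nu,\nu'$, all $\eps>0$ and all sufficiently small $\eta$, there is a
program with cost at most $H+\eps\id$ whose error from $[\bv]_{\nu,\eta}$ to
$[\bw]_{\nu',\eta}$ is at most $e+\eps$. Such steps can be concatenated, with costs and
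errors adding up. Changing $\bv$ or $\bw$ increases the error by at most the norm of
the change.

\begin{lemma}[Operations on layers]\label{lem:layers}\leavevmode
\begin{enumerate}
\item[(a)] Let $M(x)$ be a measurable field of doubly stochastic $n\times n$ matrices.
Then $\bv$ leads to $M\bv$ with cost $0$ and error $0$.
\item[(b)] Let $B=p^{-1}\varphi\,\xi\xi^\top$ with $0\le\varphi\in C_c^\infty(\R^d)$ and
$\xi\in\mathbb{Q}^d$, and suppose that $v_i\in C_c^\infty(\R^d)$. Let $\bw$ be obtained
from $\bv$ by replacing $v_i$ with $v_i+L_Bv_i$. Then $\bv$ leads to $\bw$ with cost
$B/n$ and error $\|L_B^2v_i\|_1/(2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{pf:layers}.\end{proof}

\begin{proposition}[Realization of a plan]\label{prop:real}
For every plan and every $\eps>0$ there is a regular schedule with
\[
\overline B\preceq\Lambda+\eps\id,\qquad
\|U_B\rho_0-\rho_1\|_1\le\|F-D\|_{L^1}+\eps .
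\]
\end{proposition}

The proof uses a small fraction of the layers to build a heat exchanger that is almost
in a steady state. The remaining layers pass through it one at a time, entering with
value close to $\rho_0$ and leaving with value close to $\rho_1$.

\begin{proof}
Truncating $\rho_0$ and $\rho_1$ at a high level changes them and $D$ by arbitrarily
little in $L^1$. The argument below does not use their normalization. We may therefore
fix $S$ and a ball $K$ such that $\rho_0,\rho_1\le S$ and every $a_k$ is supported in
$K\times[-S,S]$. Let $\tau>0$ be a small mesh size.

\emph{Step 1: wires and tanks.} For each $k$ and each $l\in\Z$, put
\[
v_{kl}(x)=l\tau+\frac{\xi_k\cdot x}{|\xi_k|^2},\qquad
B_{kl}(x)=\frac{\tau}{p(x)}\,a_k(x,v_{kl}(x))\,\xi_k\xi_k^\top .
\]
Since $\xi_k\cdot\nabla v_{kl}=1$,
\begin{equation}\label{eq:h}
h_{kl}:=L_{B_{kl}}v_{kl}=-\frac{\tau}{p}\,F_k(\cdot,v_{kl}).
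\end{equation}
Only finitely many $B_{kl}$ are nonzero. We call the corresponding $v_{kl}$
\emph{wires}, and cut them off outside a neighbourhood of $K$ so that they lie in
$C_c^\infty$. By convergence of Riemann sums,
\begin{equation}\label{eq:load}
\sum_{k,l}B_{kl}\to\Lambda\quad\text{uniformly as }\tau\to0 .
\end{equation}

For each integer $j$ with $|j|\tau\le S+3\tau$, \emph{tank $j$} is the constant function
$j\tau$. At a point $x$ where $h_{kl}(x)\ne0$, we attach wire $kl$ to the tank
\[
j_{kl}(x)=\lfloor v_{kl}(x)/\tau\rfloor-2\sgn h_{kl}(x),
\quad\text{with rate}\quad
r_{kl}(x)=\frac{h_{kl}(x)}{v_{kl}(x)-j_{kl}(x)\tau}.
\]
Then $0\le r_{kl}\le|h_{kl}|/\tau$. Let $H_j(x)$ be the sum of $h_{kl}(x)$ over the wires
attached to tank $j$ at $x$.

Fix $k$ and $x\in K$. Each integer equals $\lfloor v_{kl}(x)/\tau\rfloor$ for exactly one
$l$. So the contribution of $k$ to $H_j(x)$ is the positive part of one $h_{kl}(x)$ minus
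the negative part of another, and both values $v_{kl}(x)$ are within $3\tau$ of $j\tau$.
The positive and negative parts of $F_k$ are Lipschitz. By~\eqref{eq:h},
\[
p(x)H_j(x)=-\tau F(x,j\tau)+O(\tau^2)\1_K(x).
\]

Put $j_i(x)=\lfloor\rho_i(x)/\tau\rfloor$ for $i=0,1$, and
$e_j=\1_{\{j_1\le j<j_0\}}-\1_{\{j_0<j\le j_1\}}$. The step function
$s\mapsto p(x)e_{\lfloor s/\tau\rfloor}(x)$ is within $4\tau p(x)$ of $D(x,\cdot)$ in
$L^1(\dd s)$. Therefore
\begin{equation}\label{eq:res}
\Delta_\tau:=\sum_j\|H_j+\tau e_j\|_1\longrightarrow\|D-F\|_{L^1}
\quad\text{as }\tau\to0 .
\end{equation}

\emph{Step 2: one cycle.} Represent each wire and each tank by a block of $R$ identical
layers. Add $N$ further layers, called \emph{stream layers}, and let $n$ be the total
number of layers. For $0\le i\le N$, let $\bz^i$ be the state in which the blocks have
the values of Step~1, the first $i$ stream layers equal $\tau j_1$, and the other stream
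layers equal $\tau j_0$. The $O$-terms below are uniform in $x$. They depend on the plan
and on $\tau$, but not on $R$, $N$ or $i$. Starting from $\bz^{i-1}$, we perform three
operations.
\begin{enumerate}
\item Apply Lemma~\ref{lem:layers}(b), with the field $B_{kl}/R$, to each layer of each
wire $kl$. These layers become $v_{kl}+h_{kl}/R$. The total cost is
$n^{-1}\sum_{k,l}B_{kl}$ and the total error is $O(1/(nR))$.
\item Let $Q(x)$ be the symmetric matrix with zero row sums that links each layer of wire
$kl$ to the corresponding layer of tank $j_{kl}(x)$ with weight $r_{kl}(x)$. For large
$R$, the matrix $\id+Q(x)/R$ is doubly stochastic. Apply it. By the choice of the rates,
the wire layers become $v_{kl}+O(R^{-2})$, and the layers of tank $j$ become
$j\tau+H_j/R+O(R^{-2})$.
\item Where $j_0(x)>j_1(x)$, exchange the $i$th stream layer successively with one layer
of each of the tanks $j_0-1,j_0-2,\dots,j_1$. Where $j_0(x)<j_1(x)$, use the tanks
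$j_0+1,\dots,j_1$. Then average the layers within each tank. The stream layer becomes
$\tau j_1+O(R^{-1})$, and the layers of tank $j$ become
$j\tau+(H_j+\tau e_j)/R+O(R^{-2})$.
\end{enumerate}
The last two operations have no cost and no error, by Lemma~\ref{lem:layers}(a). The
resulting state is within $(\Delta_\tau+O(1/R))/n$ of $\bz^i$. So $\bz^{i-1}$ leads to
$\bz^i$ with cost $n^{-1}\sum_{k,l}B_{kl}$ and error $(\Delta_\tau+O(1/R))/n$.

\emph{Step 3: all cycles.} Concatenate the $N\le n$ cycles. The states $\bz^0$ and
$\bz^N$ are within $\tau+O(R/N)$ of $(\rho_0,\dots,\rho_0)$ and
$(\rho_1,\dots,\rho_1)$, respectively. Thus the first of these tuples leads to the second
with cost $\sum_{k,l}B_{kl}$ and error
\[
\Delta_\tau+2\tau+O(1/R)+O(R/N).
\]
In particular, the wires and tanks never have to be prepared. Choose $\tau$ small, then
$R$ large, then $N$ large, and note that $[(\rho,\dots,\rho)]_{\nu,\eta}=\rho$ almost
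everywhere. By~\eqref{eq:load} and~\eqref{eq:res}, there is a program $B_1,\dots,B_k$
with cost at most $\Lambda+\frac\eps3\id$ and error at most $\|F-D\|_{L^1}+\frac\eps3$
from $\rho_0$ to $\rho_1$.

\emph{Step 4: regularization.} Put $B(t,\cdot)=B_j+\beta\id$ for $j-1\le t<j$. For small
$\beta$, this schedule satisfies the two required bounds with $2\eps/3$ in place of
$\eps$. Extend $B-\beta\id$ by zero, mollify it in $(t,x)$, add $\beta\id$ and restrict to
$[0,k]$. This gives regular schedules $B^\delta$ with
\[
\overline{B^\delta}\preceq\Lambda_\delta+\big(\tfrac\eps3+k\beta\big)\id .
\]
We may assume $k\beta\le\eps/3$, and $\Lambda_\delta\to\Lambda$ uniformly. Let $u$ be the
solution for $B$. The energy estimate for the difference of the two solutions gives
\[
\|U_{B^\delta}\rho_0-U_B\rho_0\|_2^2
\le\frac1{2\beta}\int_0^k\|(B^\delta-B)\nabla u_t\|_2^2\,\dd t .
\]
The right-hand side tends to zero by dominated convergence. So $B^\delta$ has the required
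properties for small $\delta$.
\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:reach} and~\ref{thm:price}}\label{pf:reach}
\begin{proof}
In Theorem~\ref{thm:reach}, (ii) clearly implies~(i). Condition~(i),
Lemma~\ref{lem:lower} and~\eqref{eq:cont} give~\eqref{eq:dualcond}, and hence~(iii) by
Lemma~\ref{lem:dual}. Now assume~(iii), and take the plan of Lemma~\ref{lem:plan}(a). Its
load is continuous and compactly supported, so $\Lambda+\eps'\id\preceq A$ for all small
$\eps'>0$. Proposition~\ref{prop:real} then gives~(ii).

For Theorem~\ref{thm:price}, let $c<\Cc_\id(\mu_0,\mu_1)$. Since $\id_\delta=\id$,
Lemma~\ref{lem:dual} gives a certificate $(q,\id)$ with
$\sigma_{\mu_0}(q)-\sigma_{\mu_1}(q)>c$. By Lemma~\ref{lem:lower} and~\eqref{eq:cont},
every schedule with error at most $\eps$ has
$\pi(\tr\overline B)\ge c-\eps\|q\|_\infty$. This proves the lower bound. The upper bound
follows from Lemma~\ref{lem:plan}(b) and Proposition~\ref{prop:real}.
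\end{proof}

\subsection{Analysis of the equilibration time}\label{app:lsi}
To use the log-Sobolev inequality, we extract functions of $x$ alone from a certificate.
The quantity $r(x)^2$ below is the gap in Fitzpatrick's inequality~\cite{Fitz} for the
monotone function $-q(x,\cdot)$.

\begin{lemma}\label{lem:r}
Let $q(x,s)=q_0(x,s)-\kappa s$, where $(q_0,g)$ is a certificate and $\kappa>0$. For every
$\bar s\in\R$, there are $c\in\R$ and a bounded Lipschitz function $r$ such that
$\pi(r)=0$, $\nabla r\nabla r^\top\preceq g$ almost everywhere, and
\[
(s-\bar s)(q(x,s)-c)\le r(x)^2\qquad\text{for all }x,s .
\]
\end{lemma}
\begin{proof}
The function $q$ satisfies~\eqref{eq:lip} and is strictly decreasing in $s$. For $c\in\R$,
define
\[
r_+(x)=\sup_{s\ge\bar s}\sqrt{(s-\bar s)(q(x,s)-c)_+},\qquad
r_-(x)=\sup_{s\le\bar s}\sqrt{(\bar s-s)(c-q(x,s))_+}.
\]
Since $q_0$ is bounded, the suprema can be restricted to a bounded range of $s$, uniformly
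in $x$ and locally uniformly in $c$. So they are attained, bounded in $x$ and continuous
in $c$. Moreover, $r_+(x)>0$ exactly when $q(x,\bar s)>c$, and $r_-(x)>0$ exactly when
$q(x,\bar s)<c$. Thus $r=r_+-r_-$ satisfies the displayed inequality. By the intermediate
value theorem, we can choose $c$ so that $\pi(r)=0$.

We claim that $r_+$ is $1$-Lipschitz for $d_g$. Put $a=r_+(x)$ and $l=d_g(x,y)$. We need
$r_+(y)\ge a-l$, so we may assume $0<l<a$. Let $s$ attain the supremum at $x$, and put
$s'=s-\frac la(s-\bar s)$. By~\eqref{eq:lip},
\[
q(y,s')-c\ge\frac{a^2}{s-\bar s}-\frac{l^2}{s-s'}=\frac{a(a-l)}{s-\bar s},
\qquad s'-\bar s=\frac{a-l}{a}\,(s-\bar s).
\]
Multiplying these gives $r_+(y)^2\ge(a-l)^2$, as claimed. The same argument applies to
$r_-$, since $-q(x,-s)$ also satisfies~\eqref{eq:lip}.

Hence $\nabla r_\pm\nabla r_\pm^\top\preceq g$ almost everywhere. Since $r_+r_-=0$, at
almost every point one of the two gradients vanishes. This gives the bound for $r$.
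\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lsi}}\label{pf:lsi}
\begin{proof}
\emph{Lower bound.} Suppose that $\pi$ is reachable from every $\mu_0$ within $TB_0$. Let
$f\in C_c^\infty$ with $\pi(f^2)=1$. Put $\mu_0=f^2\pi$ and
$g=\nabla f\nabla f^\top+\kappa\id$, where $\kappa>0$. Then $|f(x)-f(y)|\le d_g(x,y)$. For
$s>s'\ge0$, the Cauchy--Schwarz inequality gives
\[
\frac{f(x)^2}{s+\kappa}-\frac{f(y)^2}{s'+\kappa}
\le\frac{(f(x)-f(y))^2}{s-s'}\le c_g(z,z').
\]
Integrate this against a coupling of the lifts and use Theorem~\ref{thm:reach}. We get
\[
\pi\Big(f^2\log\frac{f^2+\kappa}{1+\kappa}\Big)\le\Cc_g(\mu_0,\pi)
\le T\,\Ec_{B_0}(f)+\kappa T\,\pi(\tr B_0).
\]
Let $\kappa\to0$. By density of $C_c^\infty$ in $H^1(\pi)$, we conclude that $\CL\le T$.

\emph{Upper bound.} Assume $\CL<\infty$. Let $(q,g)$ be a certificate, let $\rho_0$ be a
density, and put $f=\rho_0-1$ and $W=\pi(\tr(gB_0))$. By Theorem~\ref{thm:reach} and
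Lemma~\ref{lem:dual}, it suffices to show that
\begin{equation}\label{eq:goal}
J:=\int\pi(\dd x)\int_0^{f(x)}q(x,1+t)\,\dd t
\le W\Big[\CL+\CP\Big(7+\log\frac{\CL}{\CP}\Big)\Big].
\end{equation}
By~\eqref{eq:cont}, we may assume that $f$ is bounded and nonzero. We may then replace $q$
by $q-\kappa s$ and let $\kappa\to0$ at the end.

Let $r$ be any function given by Lemma~\ref{lem:r}. Then $\Ec_{B_0}(r)\le W$ and
$\pi(r^2)\le\CP W$. For bounded $h\ge0$, the variational formula for entropy gives
\begin{equation}\label{eq:ent}
\pi(r^2h)\le\Ent_\pi(r^2)+\pi(r^2)\log\pi(e^h)\le W\big(\CL+\CP\log\pi(e^h)\big).
\end{equation}
Using Lemma~\ref{lem:r} only with $\bar s=1$ would lead to the divergent integral
$\int_0\dd t/t$. We therefore split the levels into three parts of zero total mass, and use
a different $\bar s$ for each.

Put $M=\pi(f_+)=\pi(f_-)$ and $\theta=\CP/(2\CL)\le\frac14$. Choose $b>0$ with
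$\pi(|f|\wedge b)=\theta M$. In particular, $b\ge\theta M$. Put
\[
S_\pm=\pi(f_\pm\wedge b),\qquad\theta_\pm=\frac{S_\mp}{M-S_\pm}.
\]
Since $S_++S_-=\theta M$, we have $0\le\theta_\pm\le\theta$. Define weights $w_k$ and base
points $t_k$, for $k\in\{+,-,0\}$, by
\begin{align*}
w_+&=\1_{(-b,0)}+\theta_+\1_{(b,\infty)},&t_+&=b/2,\\
w_-&=\1_{(0,b)}+\theta_-\1_{(-\infty,-b)},&t_-&=-b/2,\\
w_0&=(1-\theta_+)\1_{(b,\infty)}+(1-\theta_-)\1_{(-\infty,-b)},&t_0&=0 .
\end{align*}
The weights sum to one almost everywhere. By the choice of $\theta_\pm$, and because
$\pi(f)=0$, each satisfies $\pi(\int_0^fw_k\,\dd t)=0$. Also, $t-t_k$ has the sign of $t$
wherever $w_k(t)\ne0$.

Let $c_k$ and $r_k$ be given by Lemma~\ref{lem:r} with $\bar s=1+t_k$. The properties just
listed give
\[
J=\sum_k\int\pi(\dd x)\int_0^{f(x)}w_k(t)\big(q(x,1+t)-c_k\big)\,\dd t
\le\sum_k\pi(r_k^2h_k),\qquad h_k=\int_0^f\frac{w_k(t)}{t-t_k}\,\dd t .
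\]
Put $h=\log(1+2|f|/b)$. Direct integration gives $h_0\le h$ and
$h_\pm\le\log3+\theta h$. Moreover, $\pi(e^h)=1+4M/b\le1+4/\theta$. By~\eqref{eq:ent},
\[
J/W\le2\CP\log3+(1+2\theta)\big(\CL+\CP\log(1+4/\theta)\big).
\]
With $y=\CL/\CP\ge2$, the right-hand side equals
\[
\CL+\CP\Big[1+2\log3+\log(1+8y)+\frac{\log(1+8y)}{y}\Big].
\]
The bracket is at most $\log y+1+2\log3+\log8.5+\frac12\log17<\log y+7$. This
proves~\eqref{eq:goal}. Finally, $(7+\log y)/y<4$ for $y\ge2$, which gives the bound
$5\,\CL$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:speed}}\label{pf:speed}
\begin{proof}
Put $f_t=(u_t-1)/\|\rho_0-1\|_2$ and $y=\|f_T\|_2\le1$. The energy identity gives
$\int_0^T\Ec_{B(t,\cdot)}(f_t)\,\dd t=(1-y^2)/2$. By the Cauchy--Schwarz inequality,
\[
1-y\le\pi\big(f_0(f_0-f_T)\big)=\int_0^T\Ec_{B(t,\cdot)}(f_0,f_t)\,\dd t
\le\sqrt{\lambda T(1-y^2)/2}.
\]
Hence $2(1-y)\le\lambda T(1+y)$, which is the first claim. If $B$ is static, then
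$U_B=\exp(L_{\overline B})$. Jensen's inequality for the spectral measure of $f_0$ gives
$y^2\ge\exp(-2\Ec_{\overline B}(f_0))\ge e^{-2\lambda T}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:gauss}}\label{pf:gauss}
\begin{proof}
If $\nabla^2\Psi\succeq m\id$, then $\pi$ is the image of $\Nc(0,\id)$ under an
$m^{-1/2}$-Lipschitz map $\Phi$, by Caffarelli's theorem~\cite{Caf}. In part~(b), let
$\Phi$ be the identity and $m=1$. We verify~\eqref{eq:dualcond}. By~\eqref{eq:cont}, we may
assume that $\rho_0$ is bounded and continuous.

Fix $\gamma\in(-1,1)$. For $t\in[0,1]$, put $a_t=1-(1-\gamma)t$ and
$b_t=1-(1-\gamma^2)t$. By convexity, $a_t^2\le b_t$. Let $X,Z$ be independent standard
Gaussian vectors, and put
\[
Y_t=a_tX+\sqrt{b_t-a_t^2}\,Z,\qquad
w_t(y)=\E\,\rho_0\big(\Phi(y+\sqrt{1-b_t}\,Z)\big).
\]
For a certificate $(q,g)$, let $J(t)=\E\,\phi(\Phi(X),w_t(Y_t))$, where
$\phi(x,u)=\int_0^uq(x,s)\,\dd s$.

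For centered Gaussian vectors $V_t$ with covariance $\Sigma_t$, integration by parts gives
$\frac{\dd}{\dd t}\E\,G(V_t)=\frac12\E\tr(\dot\Sigma_t\nabla^2G(V_t))$. We apply this to
$V_t=(X,Y_t)$ for $0<t<1$. The covariance of $X$ is constant, so only first derivatives of
$\Phi$ occur, and the formula extends to Lipschitz $\Phi$ by mollification. The terms
containing $\Delta w_t$ cancel, because $\partial_tw_t=-\frac12\dot b_t\Delta w_t$. What
remains is
\[
-J'(t)=\sum_{i=1}^d\E\Big[(1-\gamma)\,\partial_iw_t\;\partial_i\Phi\cdot\nabla_xq
+\frac{1-\gamma^2}2\,(\partial_iw_t)^2\,\partial_sq\Big].
\]
Put $\zeta=\sqrt{(1-\gamma^2)/2}$, and apply~\eqref{eq:hom} with
$\alpha=\zeta\,\partial_iw_t$ and $e=(1-\gamma)\zeta^{-1}\partial_i\Phi$. Since
$\sum_i\partial_i\Phi\,\partial_i\Phi^\top\preceq m^{-1}\id$, we obtain
\[
J(0)-J(1)\le\frac{2(1-\gamma)}{m(1+\gamma)}\,\pi(\tr g).
\]
Here $J(0)=\sigma_{\mu_0}(q)$.

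For $\gamma=0$ we have $J(1)=\sigma_\pi(q)$, so $T_*\le2/m$. For $\pi=\Nc(x_0,\Sigma)$ we may
take $m=1/\|\Sigma\|$, and linear test functions give $\CL\ge2\CP\ge2\|\Sigma\|$. Together
with $\CL\le T_*$, this proves~(a).

In part~(b) we have $2(1-\gamma)/(1+\gamma)=T$. By Mehler's formula,
$\rho_1(x)=w_1(\gamma x)$ is the density of the stated law $\mu_1$, and
$J(1)=\sigma_{\mu_1}(q)$. So $\mu_1$ is reachable. The Hermite expansion gives
$\chi^2(\mu_1|\pi)\le\gamma^2\chi^2(\mu_0|\pi)$. With Remark~\ref{rmk:ui}, this proves the
upper bound in the last formula for $T\le2$. For $T>2$, use part~(a). The lower bound
follows from Proposition~\ref{prop:speed}: if $\rho_0-1$ is a small multiple of a symmetric
truncation of $x_1$, then $\lambda$ can be made arbitrarily close to $1$.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}
It remains to prove Lemma~\ref{lem:layers}. This is the only place where $d\ge2$ is used.
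\emph{Averaging over a set $V$} means replacing a function on $V$ by its Lebesgue mean over
$V$. The first lemma is a form of the countercurrent principle of~\cite{KF,COK,FR}. We
include the short proof.

\begin{lemma}\label{lem:stir}
Let $(E_i)_{i\le n}$ and $(E_i')_{i\le n}$ be measurable partitions of $(0,1)^d$ into sets of
volume $1/n$. Let $M$ be doubly stochastic, $c\in\R^n$ and $\eps>0$. There are finitely many
connected smooth domains, compactly contained in $(0,1)^d$, such that averaging over them in
turn maps $\sum_ic_i\1_{E_i}$ to within $\eps$ of $\sum_i(Mc)_i\1_{E_i'}$ in $L^1((0,1)^d)$.
\end{lemma}
\begin{proof}
Every measurable set can be approximated in measure by a finite union of cubes. Since
$d\ge2$, the cubes can be joined by corridors of arbitrarily small volume, and the resulting
connected open set can be approximated from inside by smooth domains. Averaging contracts
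$L^1$ and $L^\infty$. It therefore suffices to prove the claim with arbitrary sets of
positive measure in place of domains.

Suppose that a function is constant on each of two disjoint sets $H,H'$ of equal volume. We
show that the two values can be exchanged approximately. Split the sets into $k$ equal parts
$H_i$ and $H_j'$, and average over $H_i\cup H_j'$ in the lexicographic order of $(i,j)$. A
unit of mass that starts in $H_i$ first takes part in step $(i,1)$. After each step, the
first or the second index of its next step increases by one, with equal probabilities. The
mass ends in $H$ only if the second index increases $k$ times before the first increases
$k-i+1$ times. For any $\theta>0$, this probability tends to zero uniformly in
$i\ge\theta k$, by the law of large numbers. The image of $\1_H$ takes values in $[0,1]$, is
supported in $H\cup H'$ and has integral $|H|$. Its integral over $H$ tends to zero, so it
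converges to $\1_{H'}$. Since $\1_{H\cup H'}$ is fixed, the two values are exchanged in the
limit.

Now split $E_j$ into sets $E_{ij}$ of volume $M_{ij}/n$, and average over each
$G_i=\bigcup_jE_{ij}$. This gives $\sum_i(Mc)_i\1_{G_i}$, with $|G_i|=1/n$. Exchange the sets
$E_1'\cap G_j$, for $j\ne1$, with disjoint subsets of $G_1\setminus E_1'$ of the same
volumes. Continue with $E_2'$, and so on. After finitely many exchanges, the partition
$(G_i)$ has become $(E_i')$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:layers}}\label{pf:layers}
\begin{proof}
(a) By approximation in $L^1(\pi)$, we may assume that $(\bv,M)$ is constant on each of
finitely many bounded boxes and that $\bv=0$ elsewhere. For each box, apply
Lemma~\ref{lem:stir} to the partitions of the unit cube given by $E_i^{\nu,1}$ and
$E_i^{\nu',1}$. Rescale the resulting domains into every cube of the lattice $\eta\Z^d$ that
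is contained in that box. The cubes that meet the boundary of a box have total measure
$O(\eta)$ and can be ignored.

Let $V_j$ be the union of the $j$th domains of all the cubes. Its components have disjoint
closures. The number of indices $j$ and the finitely many shapes of the components do not
depend on $\eta$. We use the pulses $B_j=\eta\1_{V_j}\id$, whose total cost is $O(\eta)\id$.

Fix $j$ and write $S=S^\beta_{B_j}$. Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ that
replaces a function by its $\pi$-mean on each component of $V_j$. On each of the cubes, $p$
varies by a factor $1+o(1)$, uniformly as $\eta\to0$. The rescaled Poincar\'e inequalities of
the components therefore give
\[
\|(\id-\Pi)f\|_2^2\le C\eta^2\,\pi(\1_{V_j}|\nabla f|^2)=C\eta\,\Ec_{B_j}(f),
\]
with $C$ independent of $\eta$. By the spectral theorem,
$\Ec_{B_j+\beta\id}(Sf)\le\|f\|_2^2$. Hence $(\id-\Pi)S$ has norm at most $\sqrt{C\eta}$ on
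$L^2(\pi)$, and so does its adjoint $S(\id-\Pi)$.

The functions $w\in C_c^\infty$ that are constant on each component of $V_j$ are dense in the
range of $\Pi$. For such $w$, the spectral theorem gives
\[
\|Sw-w\|_2^2\le\Ec_{B_j+\beta\id}(w)=\beta\|\nabla w\|_2^2 .
\]
It follows that $\limsup_{\beta\downarrow0}\|Sf-\Pi f\|_2\le\sqrt{C\eta}\,\|f\|_2$ for every
$f\in L^2(\pi)$.

The $\pi$-means differ from the Lebesgue means by $o(1)\|f\|_\infty$. So the program carries
out the averagings of Lemma~\ref{lem:stir} in all cubes simultaneously, up to an error
$o(1)$. Its total error is at most $2\eps+o(1)$. Since $\eps$ is arbitrary, this proves~(a).

(b) Since $d\ge2$ and $\xi$ is rational, there is $\nu\in\Z^d\setminus\{0\}$ with
$\nu\cdot\xi=0$. By~(a), we may pass to the stripes $E_j=E_j^{\nu,\eta}$ and back, and we may
permute the layers, all at no cost and with no error. Put $h=L_Bv_i\in C_c^2$ and
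$v^t=v_i+th$.

For $j=1,\dots,n$ in turn, move the active layer to the stripe $E_j$ and apply the pulse
$n^{-1}\1_{E_j}B$. The sum of these pulses is at most $B/n$. We show that the $j$th pulse
approximately changes the active layer from $v^{(j-1)/n}$ to $v^{j/n}$ and leaves the other
layers unchanged.

Let $\psi$ be a smooth function of $\nu\cdot x$, with values in $[0,1]$ and support in $E_j$.
Let $f\in C_c^\infty$ vanish on $E_j$. Since $\xi\cdot\nabla\psi=0$, the function
$w_t=\psi v^t+f\in C_c^2$ satisfies
\[
L_{\1_{E_j}B+n\beta\id}\,w_t-\partial_tw_t=t\,\psi L_Bh+n\beta L_\id w_t .
\]
The pulse is the flow of $L_{\1_{E_j}B+n\beta\id}$ for time $1/n$. By Duhamel's formula and
$L^1$ contraction, its error from $w_{(j-1)/n}$ to $w_{j/n}$ is at most
\[
\|\1_{E_j}L_Bh\|_1\int_{(j-1)/n}^{j/n}t\,\dd t .
\]
Let $\psi\to\1_{E_j}$, and let $f$ tend in $L^1(\pi)$ to the function formed by the other
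layers on their stripes. The same bound then holds for the layered states. As $\eta\to0$, we
have $\|\1_{E_j}L_Bh\|_1\to n^{-1}\|L_Bh\|_1$. Summing over $j$ gives the error
$\|L_B^2v_i\|_1/(2n)$.
\end{proof}

\end{document}
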